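# The Order of Strong Propagation of Chaos for Feynman-Kac Particle Models with Arbitrary Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the genetic $N$-particle approximation of a Feynman-Kac flow, with multinomial selection, potentials bounded away from zero and infinity, and arbitrary mutations. We determine the total variation distance between $q$ particles and $q$ independent samples, up to universal factors and an additive remainder. For a given model and time horizon the remainder is $O(q\log^2N/N)$. The answer is an explicit norm of $L^1+L^2$ type of Feynman-Kac measures indexed by coalescent trees. When the remainder tends to zero, this gives a necessary and sufficient condition for increasing propagation of chaos.

The critical block size need be neither $\sqrt N$ nor $N$: for every integer $k\ge3$ there is a mixing model where it equals $N^{1-1/k}$. For homogeneous mixing models and $q\le N^{1-1/K}$, one explicit horizon controls all later ones. For genealogical trees of logarithmic depth over a finite primitive chain, we express the critical exponent through Rényi entropy rates.

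## 1 Introduction

### 1.1 Description of the models

All state spaces are standard Borel. We write $\mu(f)$ for an integral, $\|f\|$ for the uniform norm, and $|\mu|$ for the total mass of the variation of a signed measure. For probability measures, $\|\mu-\nu\|_{tv}=|\mu-\nu|/2$. The letter $c$ stands for universal constants, and $C$ for constants that may depend on the parameters held fixed.

A Feynman-Kac model consists of a law $\eta_0$ on $E_0$, Markov transitions $M_p$ from $E_{p-1}$ to $E_p$, and potentials $G_p$ on $E_p$. Each $G_p$ is assumed to be bounded away from zero and infinity. The associated flow is

$$\eta_p=\Phi_p(\eta_{p-1}),\qquad \Phi_p(\eta)(f)=\eta(G_{p-1}M_p(f))/\eta(G_{p-1}).$$

The particle model starts from $N$ independent variables $\xi_0^i$ with law $\eta_0$. Given the past, $\xi_p^1,\dots,\xi_p^N$ are independent with law $\Phi_p(\eta^N_{p-1})$, where $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. We study the distance

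$$d_n(q)=\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)-\eta_n^{\otimes q}\|_{tv},\qquad q\le N. \tag{1}$$

It depends on $N$ and is nondecreasing in $q$.

This setting includes *historical models*. There $E_p=(E')^{p+1}$, the transition $M_p$ extends a path by one step of a chain $M'$, and $G_p$ is a function $G'$ of the last coordinate. The particles in (1) are then $q$ ancestral lines of the genealogical tree.

The problem of increasing propagation of chaos is to decide how fast $q$ may grow while $d_n(q)\to0$. For regular mutations, Del Moral and Miclo [7] obtained entropy estimates which allow $q=o(N)$. Karjalainen, Lee, Singh and Vihola [14] proved a time-uniform bound of order $\sqrt{q/N}$ for mutation densities bounded above and below.

Such assumptions exclude historical models and degenerate noise. Del Moral, Miclo and Viens [8] removed them, and proved $d_n(q)=O(q^2/N)$ at a fixed horizon. This is the order found by Graham and Méléard [12] for Boltzmann models. The time-uniform estimate of [8] carries an additional factor exponential in $q$. The scales $\sqrt N$ and $N$ also appear in the finite de Finetti theorems of Diaconis and Freedman [11], and Lacker [16] found the rate $q/N$ for mean field diffusions.

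Expansions in $1/N$ and sharp first order estimates for a fixed block size were later obtained in [4, 6, 9]. The use of coalescent trees to index such expansions comes from [9]. To our knowledge, these results do not locate the block size at which chaos breaks down in a general model. That is the purpose of this article.

### 1.2 Outline of results

Fix $n\ge1$. For $p\le l$ put

$$\bar Q_p(x,dy)=\frac{G_{p-1}(x)M_p(x,dy)}{\eta_{p-1}(G_{p-1})},\qquad \bar Q_{p,l}=\bar Q_{p+1}\cdots\bar Q_l,\qquad h_{p,l}=\bar Q_{p,l}(1).$$

A *$k$-tree* is a sequence $\pi_0,\dots,\pi_n$ of partitions of $\{1,\dots,k\}$, each equal to or finer than the preceding one, where $\pi_0$ has one block and $\pi_n$ has $k$ blocks. Attach a variable $x_{p,B}\in E_p$ to each $B\in\pi_p$, and let $B^-\in\pi_{p-1}$ be the block containing $B$. The measure of the tree is the marginal, on the $k$ terminal variables, of

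$$\eta_0(dx_{0,\{1,\dots,k\}})\prod_{p=1}^n\prod_{B\in\pi_p}\bar Q_p(x_{p-1,B^-},dx_{p,B}).$$

Let $\Gamma_k$ be the sum of these measures over all $k$-trees. For instance,

$$\Gamma_1=\eta_n,\qquad \Gamma_2=\sum_{p<n}\int\eta_p(dx)\,\bar Q_{p,n}(x,\cdot)^{\otimes2}.$$

Let $g_k$ be a symmetric version of $d\Gamma_k/d\eta_n^{\otimes k}$, taken equal to $+\infty$ on a null set carrying the singular part of $\Gamma_k$. For real $q,t>0$ define

$$\mathcal D_n(q,t)=\sum_{k\ge2}\frac{q^k}{k!\,tN^{k-1}}\int\min\Big(1,\frac{g_k}{tN^{k-1}}\Big)d\Gamma_k,\qquad \Delta_n(q)=\inf\{t:\mathcal D_n(q,t)\le1\}. \tag{2}$$

Thus $\Delta_n(q)$ is the gauge of the family $(g_k/N^{k-1})_k$ for the function $\min(u,u^2)$. For $a\ge1$ we have

$$a\,\mathcal D_n(q,t)\le\mathcal D_n(q,t/a)\le a^2\,\mathcal D_n(q,t). \tag{3}$$

In particular, $\Delta_n(q)$ lies between $\mathcal D_n(q,1)$ and its square root.

The remainders involve the finite constant $b_n=(n+1)r^6\sigma^2$, where

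$$r=\max_{p\le l\le n}\ \sup_{x,y}\frac{h_{p,l}(x)}{h_{p,l}(y)},\qquad \sigma=1+\max_{l<n}\sum_{p\le l}(l-p+1)\,\|h_{p,l+1}-h_{p,l}\|.$$

**Theorem 1.1** *There is a universal constant $c$ with the following property. For any model, any integers $n\ge1$ and $1\le q\le N$, and any $\varepsilon\in(0,1]$,*

$$c^{-1}\min\big(1,\Delta_n(e^{-\varepsilon}q)\big)-R\ \le\ d_n(q)\ \le\ c\,\Delta_n(e^{\varepsilon}q)+R, \tag{4}$$

$$1-d_n(q)\le c/\Delta_n(e^{-\varepsilon}q)+R, \tag{5}$$

*where $R=c\,b_n\,q/(\varepsilon^2N)$. For $N\ge3$, these inequalities also hold with $\Delta_n(q)$ in place of both $\Delta_n(e^{\pm\varepsilon}q)$, and with $R=c\,b_n\,q\log^2N/N$.*

Let $q$, $n$ and the model depend on $N$ in such a way that $b_nq\log^2N/N\to0$. The theorem gives the criterion

$$d_n(q)\to0\iff\mathcal D_n(q,1)\to0,\qquad\text{and}\qquad \mathcal D_n(q,1)\to\infty\ \Longrightarrow\ d_n(q)\to1. \tag{6}$$

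Informally, $g_k/N^{k-1}$ is the odds that $k$ particles found at given locations form one family rather than $k$ unrelated ones. The sum $\mathcal D_n(q,1)$ counts the related groups in the block, each discounted by these odds when they are less than one.

For a fixed model and horizon, (6) shows that the critical value of $\alpha$ for blocks of size $N^\alpha$ is

$$\alpha_n=\inf_{k\ge2}\Big(1-\frac1k\Big)\tau_k,\qquad \tau_k=\sup\Big\{\tau\in[1,2]:\int g_k^{\tau-1}d\Gamma_k<\infty\Big\}, \tag{7}$$

with the convention $\infty^0=1$. Corollary 4.1 gives the precise statement. Pairs of particles do not determine this exponent. In Corollary 4.2, chaos is destroyed at size $N^{1-1/k}$ by groups of $k$ siblings.

Our second result is uniform in time. It concerns homogeneous models satisfying the condition used in [8]: for some $m\ge1$, some $\epsilon(G),\epsilon(M)>0$ and all $x,y$,

$$(G,M):\qquad G(x)\ge\epsilon(G)G(y),\qquad M^m(x,\cdot)\ge\epsilon(M)M^m(y,\cdot).$$

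For $m\ge2$ this allows singular mutations. It implies $b_n=O(n)$, both for the model and for its historical version.

**Theorem 1.2** *Assume $(G,M)$, fix an integer $K\ge2$ and put $n_0=Km$. For $N\ge3$ and $1\le q\le N^{1-1/K}$,*

$$\sup_{n\ge n_0}d_n(q)\le C\Big(d_{n_0}(q)+\frac{q\log^{K+1}N}{N}\Big),$$

*where $C$ depends only on $K,m,\epsilon(G),\epsilon(M)$.*

Our third result concerns genealogical trees. Take the historical model of a primitive stochastic matrix $M'$ on a finite set, with a potential $G'>0$. Define

$$\Lambda(u)=\lim_{n\to\infty}\frac1n\log\sum_{y:\,\eta_n(y)>0}\eta_n(y)^{1-u}.$$

The ratio $\Lambda(u)/u$ is the Rényi entropy rate of order $1-u$ of the path measure, and $\Lambda'(0)$ is its Shannon entropy rate.

**Theorem 1.3** *In this finite historical model, suppose that $n/\log N\to\ell\in(0,\infty)$ and $\log q/\log N\to\alpha$. Put*

$$\alpha(\ell)=\frac12+\frac12\max_{0\le u\le1}\big(u-\ell\Lambda(u)\big).$$

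*Then $d_n(q)\to0$ if $\alpha<\alpha(\ell)$, and $d_n(q)\to1$ if $\alpha>\alpha(\ell)$.*

The exponent equals $1-\ell\Lambda(1)/2$ as long as $\ell\Lambda'(1)\le1$. It takes the value $1/2$ given by [8] exactly when $\ell\Lambda'(0)\ge1$.

These results do not identify distances smaller than the remainder. Some remainder is unavoidable in the lower bound, since $d_n(q)=0$ when $M_n(x,\cdot)$ does not depend on $x$. We also do not treat the joint law of blocks taken from every generation, which is the subject of Theorem 1.2 in [8].

Section 2 replaces the particle model by independent branching families, at a cost $c\,b_nq/N$. Section 3 estimates the distance between such families and a Poisson process. The three theorems are proved in Section 4, and the Appendix contains the proofs of three lemmas.

## 2 Feynman-Kac trees and branching models

### 2.1 Tree measures

Since $\eta_p\bar Q_{p,l}=\eta_l$, we have $1/r\le h_{p,l}\le r$.

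**Lemma 2.1** *For every $k\ge1$,*

$$\Gamma_{k+1}(\cdot\times E_n)\le knr\,\Gamma_k. \tag{8}$$

*Hence each one-dimensional marginal of $\Gamma_k$ is at most $(k-1)!(nr)^{k-1}\eta_n$.*

**Proof:** Deleting the label $k+1$ turns a $(k+1)$-tree into a $k$-tree. The original tree is recovered from the last vertex $(p,B)$ that this label shares with other labels. Here $p<n$, so there are at most $kn$ choices. Integrating out the deleted branch gives the factor $h_{p,n}(x_{p,B})\le r$. ■

Write $\mathcal D_n^{k}(q,t)$ for the $k$-th term of (2). The lemma and the inequality $\min(1,u)\le u^{\tau-1}$ give

$$\mathcal D_n^k(q,t)\le\frac qt\Big(\frac{nrq}N\Big)^{k-1}, \tag{9}$$

$$\mathcal D_n^k(q,t)\le\frac{q^k}{k!\,(tN^{k-1})^{\tau}}\int g_k^{\tau-1}d\Gamma_k,\qquad 1\le\tau\le2. \tag{10}$$

Under $(G,M)$, we have $r\le\epsilon(G)^{-m}\epsilon(M)^{-1}$. Moreover, the Dobrushin coefficient $\beta(P_{p,l})$ of the Markov kernel $P_{p,l}=\bar Q_{p,l}/h_{p,l}$ decays exponentially in $l-p$, with constants depending only on $m,\epsilon(G),\epsilon(M)$. See [5, Section 4.3] or [8, Section 4].

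The function $h_{p,l+1}/h_{p,l}-1=P_{p,l}(h_{l,l+1}-1)$ has mean zero under $h_{p,l}\eta_p$. Therefore $\|h_{p,l+1}-h_{p,l}\|\le r^2\beta(P_{p,l})$, and $b_n\le Cn$ uniformly in $\eta_0$. The historical version has the same $r$ and $\sigma$, because its functions $h_{p,l}$ depend only on the last coordinate.

### 2.2 Comparison with a branching model

A *configuration* is a finite sum $x=\sum_i\delta_{x^i}$. Its factorial measure $x^{(k)}$ is the sum of $\delta_{(x^{i_1},\dots,x^{i_k})}$ over distinct indices. Its *$u$-thinning* retains each point independently with probability $u$. We write $\mathrm{Poi}(\mu)$ for the law of a Poisson process with intensity $\mu$.

Consider the branching process in which an individual at $x\in E_{p-1}$ has offspring with law $\mathrm{Poi}(\bar Q_p(x,\cdot))$. The factorial moments of a Poisson process are the tensor powers of its intensity. Consequently $\Gamma_k$ is the $k$-th factorial moment measure of generation $n$, starting from one ancestor with law $\eta_0$.

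For real $q\le N$, let $\Pi_q$ be the $(q/N)$-thinning of generation $n$ when the initial population has law $\mathrm{Poi}(N\eta_0)$.

**Proposition 2.1** *For real $q\in[1/3,N/r]$, the total variation distance between $\Pi_q$ and the $(q/N)$-thinning of $\xi_n$ is at most $c\,b_nq/N$.*

We will change one generation at a time. Let $\mathcal F_p=\sigma(\xi_0,\dots,\xi_p)$, with $\mathcal F_{-1}$ trivial. Put $V=2r^2\sigma$ and

$$\phi_p=\Phi_p(\eta^N_{p-1}),\qquad \delta_p=\eta^N_{p-1}(h_{p-1,p})-1,\qquad \phi_0=\eta_0,\quad\delta_0=0.$$

Then $\eta^N_{p-1}\bar Q_p=(1+\delta_p)\phi_p$. The following variant of the usual $L^2$ estimates is proved in the Appendix.

**Lemma 2.2** *Let $l<n$ and $f_i=h_{i,l+1}-h_{i,l}$. Then $\sum_{i\le l}\|\eta_i^N(f_i)\|_2\le V/\sqrt N$. In particular, $\|\delta_p\|_2\le V/\sqrt N$ for $p\le n$.*

We also need two Poisson estimates. For a probability $\phi$, the density of $\mathrm{Poi}(a(1+\delta)\phi)$ with respect to $\mathrm{Poi}(a\phi)$ is $L=(1+\delta)^Je^{-a\delta}$, where $J$ is the number of points. Under $\mathrm{Poi}(a\phi)$,

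$$\mathbb E(L-1)^2=e^{a\delta^2}-1,\qquad \mathbb E(L-1-\delta(J-a))^2=e^{a\delta^2}-1-a\delta^2.$$

Using these identities when $a\delta^2\le1$, and the triangle inequality otherwise, we get

$$\mathbb E|L-1|\le2\sqrt a\,|\delta|,\qquad \mathbb E|L-1-\delta(J-a)|\le3a\delta^2. \tag{11}$$

We now describe the interpolation. Fix a terminal time $p\le n$ and $u\in(0,1/r]$, and put $a=ruN$. For $i\le p$, let $K_i(x,\cdot)$ be the law of the $u$-thinning of generation $p$, for the branching process started from the configuration $x$ at time $i$.

An individual at $y\in E_i$ makes a nonempty contribution with probability at most $uh_{i,p}(y)\le ru$. So $K_i$ is an $ru$-thinning followed by a Markov kernel $R_i$. This kernel replaces the retained points by independent contributions, whose laws on nonempty configurations are multiplied by $1/(ru)$.

Let $S_i$ be the $ru$-thinning of $\xi_i$, and let $B_i$ be its law given $\mathcal F_{i-1}$. Then

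$$K_i(\xi_i,\cdot)=\mathbb E[R_i(S_i,\cdot)\mid\mathcal F_i],\qquad K_{i-1}(\xi_{i-1},\cdot)=\mathrm{Poi}(a(1+\delta_i)\phi_i)R_i. \tag{12}$$

For $i=0$ the second formula is a definition, and corresponds to the initial population $\mathrm{Poi}(N\eta_0)$. The binomial law with parameters $(N,v)$ is within $v$ of the Poisson law with the same mean [3]. Hence

$$\|B_i-\mathrm{Poi}(a\phi_i)\|_{tv}\le a/N. \tag{13}$$

The first estimate in (11) would only give an error of order $\sqrt{q/N}$ in Proposition 2.1. The improvement comes from the fact that a small sample reveals little about $\delta_p$.

**Lemma 2.3** *Given $\mathcal F_{p-1}$, let $Y_1,Y_2,\dots$ be independent with law $\phi_p$. For all $j\ge0$,*

$$e_p(j):=\mathbb E\big|\mathbb E[\delta_p\mid Y_1,\dots,Y_j]\big|\le16V^2\sqrt{r(j+1)}/N.$$

**Proof:** The function $e_p$ is nondecreasing and $e_0=0$, so we may take $p,j\ge1$. If $rj>N$, the bound $e_p(j)\le V/\sqrt N$ suffices.

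Otherwise we use the interpolation with $u=j/N$, so that $a=rj\in[1,N]$. Put $f_i=h_{i,p}-h_{i,p-1}$ and define the signed measures

$$\mu_i=\mathbb E[\eta_i^N(f_i)K_i(\xi_i,\cdot)]\quad(0\le i<p),\qquad \mu_{-1}=0.$$

Conditional independence of the particles gives

$$\mathbb E[\eta_i^N(f_i)\mid\mathcal F_{i-1},S_i]=\phi_i(f_i)+N^{-1}S_i\big(f_i-\phi_i(f_i)\big).$$

The last term has $L^2$ norm at most $\|f_i\|\sqrt a/N$. By (12),

$$\big|\mu_i-\mathbb E[\phi_i(f_i)B_iR_i]\big|\le\|f_i\|\sqrt a/N.$$

On the other hand, $f_{i-1}=\bar Q_if_i$ and $\eta_0(f_0)=0$. So for $0\le i<p$,

$$\mu_{i-1}=\mathbb E\big[(1+\delta_i)\phi_i(f_i)\,\mathrm{Poi}(a(1+\delta_i)\phi_i)R_i\big].$$

From (11) and (13) we obtain

$$|\mu_i-\mu_{i-1}|\le\|f_i\|\frac{\sqrt a}N+\mathbb E\Big[|\phi_i(f_i)|\Big(\frac{2a}N+(2\sqrt a+1)|\delta_i|\Big)\Big].$$

The expression in parentheses has $L^2$ norm at most $5V\sqrt{a/N}$. Also $\|\phi_i(f_i)\|_2\le\|\eta_i^N(f_i)\|_2$. Summing over $i$ with Lemma 2.2 yields $|\mu_{p-1}|\le6V^2\sqrt a/N$.

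Finally, $\mu_{p-1}=\mathbb E[\delta_p\,\mathrm{Poi}(j(1+\delta_p)\phi_p)]$. By (11) it differs from $\mathbb E[\delta_p\,\mathrm{Poi}(j\phi_p)]$ by a measure of mass at most $2\sqrt j\,V^2/N$. The measure $\mathbb E[\delta_p\,\mathrm{Poi}(j\phi_p)]$ has variation mass $\mathbb E\,e_p(J)$, where $J$ is Poisson with mean $j$.

A binomial or Poisson law with integer mean has this mean as a median [13]. Hence $e_p(j)\le2\,\mathbb E\,e_p(J)\le16V^2\sqrt{rj}/N$. ■

**Proof of Proposition 2.1:** Use the interpolation with $p=n$ and $u=q/N$, so that $a=rq$. The two laws to be compared are $\mathbb EK_n(\xi_n,\cdot)$ and $K_{-1}$. By (12) and (13), their distance is at most

$$\sum_{i=0}^n\Big(\frac aN+\big\|\mathbb E\,\mathrm{Poi}(a\phi_i)-\mathbb E\,\mathrm{Poi}(a(1+\delta_i)\phi_i)\big\|_{tv}\Big).$$

Under the first mixture, the number $J$ of points is Poisson with mean $a$ and independent of $\mathcal F_{i-1}$. The density of the second mixture is the conditional expectation of $(1+\delta_i)^Je^{-a\delta_i}$ given the sample. By (11), the distance between the mixtures is at most

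$$\tfrac12\mathbb E\big[|J-a|\,e_i(J)\big]+\tfrac32a\,\mathbb E\delta_i^2.$$

Since $a\ge1/3$, we have $\mathbb E[|J-a|\sqrt{J+1}]\le\sqrt{a(a+1)}\le2a$. Lemmas 2.2 and 2.3 now bound each summand by $c\sqrt r\,V^2a/N\le c\,r^6\sigma^2q/N$. ■

## 3 Poisson approximation of cluster distributions

Let $\nu$ be a finite measure on the nonempty configurations of a space $E$. The points of a Poisson process with intensity $\nu$ are called *clusters*, and $\Pi$ denotes their sum. Put

$$\kappa_k=\int\chi^{(k)}\nu(d\chi),\qquad \nu_k=\int_{|\chi|=k}\chi^{(k)}\nu(d\chi),\qquad\lambda=\kappa_1.$$

We assume that $\lambda$ is finite, and we consider the condition

$$(H_\theta):\qquad \kappa_{k+1}(\cdot\times E)\le\theta k\,\kappa_k\quad\text{and}\quad\nu_k\ge e^{-\theta k}\kappa_k\qquad\text{for all }k\ge1.$$

It places no upper bound on the size of a cluster. For $\theta\le1/2$, iterating the first inequality gives

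$$\sum_{i\ge0}\frac1{i!}\kappa_{k+i}(\cdot\times E^i)\le(1-\theta)^{-k}\kappa_k\le e^{2\theta k}\kappa_k. \tag{14}$$

The case $k=1$ shows that $\int2^{|\chi|}\nu(d\chi)<\infty$.

Let $w_k=d\kappa_k/d\lambda^{\otimes k}$, with the same conventions as for $g_k$. Define

$$\mathcal D_\Pi(z,t)=\sum_{k\ge2}\frac{z^k}{k!\,t}\int\min(1,w_k/t)\,d\kappa_k,\qquad \Delta_\Pi(z)=\inf\{t:\mathcal D_\Pi(z,t)\le1\},$$

and put $d_\Pi=\|\mathrm{Law}(\Pi)-\mathrm{Poi}(\lambda)\|_{tv}$. Property (3) also holds for $\mathcal D_\Pi$.

**Theorem 3.1** *Under $(H_\theta)$, for every $\varepsilon\in(0,1]$,*

$$\tfrac1{82}\min\big(1,\Delta_\Pi(e^{-\varepsilon})\big)-10\theta/\varepsilon\le d_\Pi\le3\Delta_\Pi(e^\varepsilon)+10\theta/\varepsilon,$$

$$1-d_\Pi\le20/\Delta_\Pi(e^{-\varepsilon})+10\theta/\varepsilon.$$

The proof rests on two lemmas, established in the Appendix.

**Lemma 3.1** *Suppose that $\nu_1\ge e^{-\theta}\lambda$, that $\int2^{|\chi|}\nu(d\chi)<\infty$, and that $\kappa_k\ll\lambda^{\otimes k}$ for all $k$. Then the relative entropy satisfies*

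$$\mathrm{Ent}\big(\mathrm{Law}(\Pi)\mid\mathrm{Poi}(\lambda)\big)\le\sum_{k\ge2}\frac{e^{\theta k}}{k!}\int w_k^2\,d\lambda^{\otimes k}.$$

**Lemma 3.2** *Under $(H_\theta)$ with $\theta\le1/2$, we have $1-d_\Pi\le20/\mathcal D_\Pi(e^{-9\theta},1)$.*

The proof of Lemma 3.1 differentiates the entropy along thinning and writes a discrete score as a conditional expectation. These two devices come from the work of Wu [20] and of Kontoyiannis, Harremoës and Johnson [15]. Here the score is represented using only the singleton clusters, which form a Poisson process.

Lemma 3.2 is a second moment argument for a count of small subconfigurations. Related detection problems include the broken sample problem [2] and planted matchings [1, 19].

**Proof of Theorem 3.1:** We may assume that $10\theta\le\varepsilon$.

*Upper bound.* Take $t>\Delta_\Pi(e^\varepsilon)$ and put $A_k=\{w_k>t\}$. Then

$$\sum_{k\ge2}\frac{e^{\varepsilon k}}{k!}\kappa_k(A_k)\le t,\qquad\sum_{k\ge2}\frac{e^{\varepsilon k}}{k!}\int_{A_k^c}w_k^2\,d\lambda^{\otimes k}\le t^2.$$

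Delete every cluster that contains a $k$-tuple in $A_k$ for some $k\ge2$. The remaining process $\Pi'$ differs from $\Pi$ with probability at most $t$.

No singleton cluster is deleted, so the intensity of $\Pi'$ satisfies $e^{-\theta}\lambda\le\nu_1\le\lambda'\le\lambda$. Also $\kappa_k'\le1_{A_k^c}\kappa_k$ for $k\ge2$. Lemma 3.1 therefore gives

$$\mathrm{Ent}\big(\mathrm{Law}(\Pi')\mid\mathrm{Poi}(\lambda')\big)\le\sum_{k\ge2}\frac{e^{2\theta k}}{k!}\int_{A_k^c}w_k^2\,d\lambda^{\otimes k}\le t^2.$$

The expected number of deleted points is

$$|\lambda-\lambda'|\le\sum_{k\ge2}\frac{k\kappa_k(A_k)+\kappa_{k+1}(A_k\times E)}{k!}\le\sum_{k\ge2}\frac{2k}{k!}\kappa_k(A_k)\le\frac{2t}\varepsilon.$$

Hence

$$\mathrm{Ent}\big(\mathrm{Poi}(\lambda')\mid\mathrm{Poi}(\lambda)\big)\le\int(1-d\lambda'/d\lambda)^2d\lambda\le2\theta t/\varepsilon.$$

Pinsker's inequality yields $d_\Pi\le2t+\sqrt{\theta t/\varepsilon}\le3t+\theta/\varepsilon$.

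*Lower bounds.* Lemma 3.2 says nothing about small distances, so we first amplify the clustering. Let $j\ge1$ be an integer with $\vartheta:=j\theta\le\varepsilon/10$.

Form $\Pi^\sharp$ by adding $j$ independent copies of the nonsingleton part of $\Pi$ to an independent Poisson process with intensity $e^\vartheta\lambda-j(\lambda-\nu_1)$. This intensity is at least $\lambda$, since $\lambda-\nu_1\le\theta\lambda$. The process $\Pi^\sharp$ has intensity $e^\vartheta\lambda$, and $\kappa_k^\sharp=j\kappa_k$ and $\nu_k^\sharp=j\nu_k$ for $k\ge2$. It therefore satisfies $(H_\vartheta)$. Since $w_k^\sharp=je^{-\vartheta k}w_k$,

$$\mathcal D_{\Pi^\sharp}(e^{-9\vartheta},1)\ge\mathcal D_\Pi(e^{-10\vartheta},1/j)\ge\mathcal D_\Pi(e^{-\varepsilon},1/j).$$

Replace the $j$ copies one at a time by processes with law $\mathrm{Poi}(\lambda-\nu_1)$. An independent component with law $\mathrm{Poi}(\nu_1)$ is present throughout, so each replacement costs at most $d_\Pi$. Thus $d_{\Pi^\sharp}\le jd_\Pi$.

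By (3), $\mathcal D_\Pi(z,t)\ge\Delta_\Pi(z)/t$ whenever $t<\Delta_\Pi(z)$. Lemma 3.2 applied to $\Pi^\sharp$ gives

$$j\,d_\Pi\ge1-\frac{20}{j\Delta_\Pi(e^{-\varepsilon})}, \tag{15}$$

this being trivial when $j\Delta_\Pi(e^{-\varepsilon})\le1$. The choice $j=1$ proves the last assertion of the theorem.

Now put $\Delta=\min(1,\Delta_\Pi(e^{-\varepsilon}))$. If $\Delta>410\,\theta/\varepsilon$, then $j=\lceil40/\Delta\rceil\le41/\Delta$ is allowed, and (15) gives $d_\Pi\ge\Delta/82$. Otherwise the asserted lower bound is nonpositive. ■

## 4 Propagation of chaos estimates

**Proof of Theorem 1.1:** We may assume that $nrq/N\le e^{-4}$, since otherwise $R\ge1$ for $c$ large enough.

For real $x\le N$, the process $\Pi_x$ is a cluster process. Its clusters are the nonempty sampled families of the initial individuals. With $s=x/N$,

$$\lambda=x\eta_n,\qquad\kappa_k=Ns^k\Gamma_k,\qquad w_k=g_k/N^{k-1}.$$

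Hence $\Delta_{\Pi_x}(z)=\Delta_n(zx)$.

We check $(H_\theta)$ with $\theta=nrs$. The first inequality is (8). For the second, let $W$ be the sum of $\bar Q_n(y,\cdot)$ over generation $n-1$ of one family. Given $W$, the sampled family has law $\mathrm{Poi}(sW)$. Thus

$$\Gamma_k=\mathbb E\,W^{\otimes k},\qquad \nu_k=Ns^k\,\mathbb E[e^{-s|W|}W^{\otimes k}].$$

Let $\Gamma_k(A)>0$. Under the probability obtained by weighting with $W^{\otimes k}(A)$, the mean of $|W|$ is at most $knr$, by (8). Jensen's inequality gives $\nu_k(A)\ge e^{-\theta k}\kappa_k(A)$.

Next let $J_x$ be binomial with parameters $(N,x/N)$. By exchangeability, $\mathbb E\,d_n(J_x)$ is the distance between the $(x/N)$-thinnings of $\xi_n$ and of an independent $N$-sample from $\eta_n$. The latter thinning is within $x/N$ of $\mathrm{Poi}(x\eta_n)$. By Proposition 2.1,

$$\big|\mathbb E\,d_n(J_x)-d_{\Pi_x}\big|\le c\,b_nx/N,\qquad1/3\le x\le N/r. \tag{16}$$

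Since $q$ is a median of $J_q$, we have $d_n(q)\le2\,\mathbb E\,d_n(J_q)$. The upper bound in (4) follows from (16) and Theorem 3.1.

Comparing both $\Pi$ and $\mathrm{Poi}(\lambda)$ with $\mathrm{Poi}(\nu_1)$ gives the elementary bound $d_\Pi\le2\theta|\lambda|$. The same argument then recovers the order found in [8]:

$$d_n(j)\le c\,b_nj^2/N,\qquad j\le N.$$

For $j>N/r$ this inequality is trivial.

For the lower bounds, take $x=e^{-\varepsilon/2}q$. On the event $J_x>q$ we have $J_x\le3(J_x-x)/\varepsilon$. Therefore

$$\mathbb E\,d_n(J_x)\le d_n(q)+\frac{c\,b_n}N\,\mathbb E[J_x^2;J_x>q]\le d_n(q)+\frac{c\,b_nq}{\varepsilon^2N}.$$

Combine this with (16) and with Theorem 3.1, applied with $\varepsilon/2$. This proves the lower bound in (4), as well as (5).

For the last assertion, take $\varepsilon=1/\log N$. For $k\le1+\log N$ we have $e^{2\varepsilon k}\le e^4$. Estimating the other terms by (9), we find

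$$\mathcal D_n(e^\varepsilon q,t)\le e^4\,\mathcal D_n(e^{-\varepsilon}q,t)+3/(tN^2).$$

By (3), this gives $\Delta_n(e^\varepsilon q)\le2e^4\Delta_n(e^{-\varepsilon}q)+6/N^2$. The assertion follows because $\Delta_n$ is nondecreasing. ■

**Corollary 4.1** *Fix a model and a horizon $n\ge1$.*

1. *Let $q=\lfloor N^\alpha\rfloor$ with $0\le\alpha<1$. Then $d_n(q)\to0$ if $\alpha<\alpha_n$, and $\limsup_Nd_n(q)=1$ if $\alpha>\alpha_n$.*
2. *The condition $q=o(\sqrt N)$ is necessary for $d_n(q)\to0$ if and only if $\Gamma_2$ is not absolutely continuous with respect to $\eta_n^{\otimes2}$.*
3. *If $M_n(x,\cdot)\le A\eta_n$ for some constant $A$ and all $x$, then $d_n(q)\le Cq/N$ for all $q\le N$.*

**Proof:** If $\alpha<\alpha_n$, each term of $\mathcal D_n(q,1)$ tends to zero by (10). The sum over $k>K$ tends to zero by (9), once $K(1-\alpha)>1$. We conclude by (6).

If $\alpha>\alpha_n$, choose $k$ such that $\tau_k<\gamma:=\alpha k/(k-1)$, and note that $\gamma<2$. Suppose that $\limsup d_n(q)<1$. By (6), $\mathcal D_n(q,1)$ is bounded, so

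$$\Gamma_k(g_k>N^{k-1})\le CN^{(k-1)(1-\gamma)}\qquad\text{for all }N.$$

Then $\int g_k^{\tau-1}d\Gamma_k<\infty$ for every $\tau\in[1,\gamma)$, which contradicts $\tau_k<\gamma$.

If $\Gamma_2$ has a singular part, then $\mathcal D_n(q,1)\ge q^2/(CN)$. Otherwise, dominated convergence and (9) give $\mathcal D_n(q,1)=o(q^2/N)+O(q^3/N^2)$ for $q=o(N)$. The second assertion follows from (6) and the monotonicity of $d_n$.

For the third assertion we may assume that $q/N$ is small. We have $W\le A|W|\eta_n$, so $g_k\le A^k|\Gamma_k|$. For $k\le N$, use (10) with $\tau=2$, Lemma 2.1, and $(k-1)!\le N^{k-2}$. This gives $\mathcal D_n^k(eq,t)\le(Cq/N)^k/t^2$. By (9), the terms with $k>N$ add up to at most $Cq/(Nt)$. Hence $\Delta_n(eq)\le Cq/N$, and we apply (4) with $\varepsilon=1$. ■

**Proof of Theorem 1.2:** Choose an integer $L$ with $n_0\le L\le C\log N$ and $\beta(P_{0,L})\le1/N$. We may assume that $Lrq/N\le1/2$, where $r$ denotes the uniform bound of Section 2.1.

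Stars will refer to the given model at horizon $n_0$. Primes will refer to the model with an arbitrary initial law and a horizon $n\in[n_0,L]$. We claim that for $2\le k\le K$,

$$\Gamma_k'\le C\sum_\pi n^{|\pi|-1}\bigotimes_{B\in\pi}\Gamma^*_{|B|}, \tag{17}$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

A $k$-tree changes partition at most $K-1$ times. So there is an $i\in\{0,\dots,K-1\}$ such that its partition has a constant value $\pi$ from time $p=n-(i+1)m$ to time $p+m$. We sum over the trees with a given pair $(i,\pi)$.

- By Lemma 2.1, the parts up to time $p$ have total mass at most $Cn^{|\pi|-1}$.
- Each of the $|\pi|$ lines then moves by $\bar Q'_{p,p+m}(x,\cdot)$. This is at most $C\eta_{n_0-im}$, by $(G,M)$ and because $n_0-im\ge m$.
- Each block $B$ then generates a separate tree of depth $im$, with $\bar Q'\le C\bar Q$ on every edge. Adding an unbranched trunk of length $n_0-im$ identifies these trees with distinct terms of $\Gamma^*_{|B|}$.

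This proves (17). Condition $(G,M)$ also gives $C^{-1}\eta_{n_0}\le\eta_n'\le C\eta_{n_0}$.

Suppose that $\Delta_{n_0}(q)<t_0\le1$. For $2\le j\le K$ write $\Gamma_j^*/N^{j-1}=\mu_j^++\mu_j^-$, where $\mu_j^+$ is the restriction to $\{g_j^*>t_0N^{j-1}\}$. Put $\mu_1^+=0$ and $\mu_1^-=\eta_{n_0}$. Let $\|\cdot\|_2$ denote the $L^2$ norm of a density with respect to the appropriate power of $\eta_{n_0}$. The definition of $\Delta_{n_0}$ gives

$$q^j|\mu_j^+|\le Ct_0,\qquad q^j\|\mu_j^-\|_2^2\le Ct_0^2\qquad(2\le j\le K).$$

The density of $\mu_j^-$ is at most one, so Lemma 2.1 also gives

$$q^j\|\mu_j^-\|_2^2\le q^j|\mu_j^++\mu_j^-|\le Cq\qquad(1\le j\le K).$$

Divide (17) by $N^{k-1}$. A partition with $b$ blocks then contributes $(n/N)^{b-1}\bigotimes_B(\mu^+_{|B|}+\mu^-_{|B|})$. We expand this product.

The terms containing a factor $\mu^+$ have total mass at most $Cq^{-k}t_0(nq/N)^{b-1}$. The remaining term has squared $L^2$ norm at most $Cq^{-k}t_0^2$ if $b=1$. If $b\ge2$, its squared norm is at most

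$$Cq^{b-k}(n/N)^{2b-2}\le Cq^{-k}(nq/N)^2.$$

We now use $\min(u+v,(u+v)^2)\le2u+4v^2$. The terms with $k>K$ are estimated by (9) and $q^K\le N^{K-1}$. The result is

$$\mathcal D'_n(q,t)\le C\Big(\frac{t_0+n^Kq/N}t+\frac{t_0^2+(nq/N)^2}{t^2}\Big).$$

Thus $\Delta_n'(q)\le C(t_0+n^Kq/N)$. The last assertion of Theorem 1.1 and the bound $b_n\le C\log N$ yield

$$d_n'(q)\le C\Big(\min(1,\Delta_{n_0}(q))+\frac{q\log^{K+1}N}N\Big).$$

This is also true, trivially, when $\Delta_{n_0}(q)\ge1$. By the lower bound of Theorem 1.1, the minimum may be replaced by $d_{n_0}(q)$. This settles the horizons $n\le L$.

For $n>L$, condition on $\mathcal F_{n-L-1}$. The generations $n-L,\dots,n$ form a particle model with horizon $L$ and initial law $\phi_{n-L}$. Its terminal Feynman-Kac law is within $\beta(P_{0,L})\le1/N$ of $\eta_n$, so the $q$-th powers are within $q/N$. It remains to apply the preceding estimate and take expectations. ■

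**Corollary 4.2** *Let $k\ge3$, and let $E$ be the unit sphere of $\mathbb R^k$, with uniform law $\eta_0=\omega$. Let $M(x,\cdot)$ be uniform on $E\cap x^\perp$, and let $G$ be any potential bounded away from zero and infinity.*

*If $q=o(N^{1-1/k})$, then $\sup_nd_n(q)\to0$. If $q/N^{1-1/k}\to\infty$, then $d_n(q)\to1$ for every fixed $n\ge1$.*

**Proof:** Consider $j<k$ conditionally independent children of a parent with law $\omega$. Their span is uniformly distributed. Let $\mathrm{vol}(y)$ be the volume of the parallelepiped spanned by $y^1,\dots,y^j$. By the linear Blaschke-Petkantschin formula [18, Section 7.2], $j$ independent uniform unit vectors in dimension $d\ge j$ have, given their span, a density proportional to $\mathrm{vol}^{d-j}$.

Comparing $d=k-1$ with $d=k$, the children have a density proportional to $1/\mathrm{vol}$ with respect to $\omega^{\otimes j}$. Under $\omega^{\otimes j}$, the variable $\mathrm{vol}^2$ is a product of independent beta variables with parameters $((k-i)/2,i/2)$, $1\le i<j$. So this density belongs to $L^\tau$ for every $\tau<2$.

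As $M$ is reversible, the density of two siblings is that of $M^2$. It is bounded below and belongs to $L^{3/2}$ in each variable. Young's inequality shows that $M^6$ has a density bounded above and below, so $(G,M)$ holds.

We next show that $g_j\in L^\tau$ for $j<k$ and $1\le\tau<2$, at any fixed horizon. Up to bounded factors, we may replace $\bar Q_p$ by $M$ and $\eta_n$ by $\omega$.

Consider one generation of a tree. Let $X$ be a vector of independent uniform parents, let $Y$ be their children, and let $g$ be the density of $Y$. This is a product of sibling densities. If the parents instead have joint density $h$, the children have density $g(y)\,\mathbb E[h(X)\mid Y=y]$. By Jensen's inequality, the integral of its $\tau$-th power is at most

$$\mathbb E[g(Y)^{\tau-1}h(X)^\tau]=\|g\|_\tau^\tau\,\|h\|_\tau^\tau.$$

The equality holds because $g(Y)$ is independent of $X$, by rotation invariance. Induction over the generations shows that $\Gamma_j$ is absolutely continuous, with $g_j\in L^\tau$.

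Let $q=o(N^{1-1/k})$. The terms of $\mathcal D_n(q,1)$ of order less than $k$ tend to zero by (10), with $\tau$ close to $2$. The others add up to $O(q^k/N^{k-1})$, by (9). So $d_n(q)\to0$ for each $n$, and Theorem 1.2 with $K=k$ makes the convergence uniform.

Finally, $k$ siblings are linearly dependent, so $\Gamma_k$ has a singular part. Hence $\mathcal D_n(q,1)\ge q^k/(CN^{k-1})$. The second assertion follows from (6) and the monotonicity of $d_n$. ■

**Proof of Theorem 1.3:** The underlying finite model satisfies $(G,M)$, so $r$ is bounded and $b_n=O(\log N)$.

Let $A$ be the matrix $G'(x)M'(x,y)$ divided by its Perron root. On its support, $\eta_n(y)$ is comparable to $\prod_pA(y_{p-1},y_p)$, uniformly in $n$. Hence $e^{\Lambda(u)}$ is the Perron root of the matrix $A(x,y)^{1-u}1_{A(x,y)>0}$. In particular, $\Lambda$ is well defined, convex and differentiable on $\mathbb R$.

Put $\psi=2\alpha(\ell)-1$, which belongs to $[0,1]$. By monotonicity in $q$, we may assume that $\alpha<1$. Then (6) applies.

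Suppose first that $\alpha<\alpha(\ell)$. Choose $u\in[0,1]$ with $u-\ell\Lambda(u)=\psi$, and fix $k\ge2$. By Lemma 2.1, each marginal of $\Gamma_k$ is at most $N^{o(1)}\eta_n$. It follows that

$$g_k(y^1,\dots,y^k)\le N^{o(1)}\prod_{i=2}^k\eta_n(y^i)^{-1}.$$

Hölder's inequality gives

$$\int g_k^{u/(k-1)}d\Gamma_k\le N^{o(1)}\sum_{y:\,\eta_n(y)>0}\eta_n(y)^{1-u}=N^{\ell\Lambda(u)+o(1)}.$$

Apply (10) with $\tau=1+u/(k-1)$. We get $\mathcal D_n^k(q,1)\le N^{\alpha k-(k-1)-\psi+o(1)}$, and

$$\alpha k-(k-1)-\psi=(2\alpha-1-\psi)-(k-2)(1-\alpha)<0.$$

The sum over $k>K$ tends to zero by (9), once $K(1-\alpha)>1$. Hence $d_n(q)\to0$.

Suppose now that $\alpha>\alpha(\ell)$. The $2$-tree that branches at the last step gives $\Gamma_2(y,y)\ge\eta_n(y)/C$. Let $Y$ have law $\eta_n$, and put $Z_n=-n^{-1}\log\eta_n(Y)$. Then

$$\mathcal D_n(q,1)\ge\frac{q^2}{CN}\,\mathbb E\min\big(1,e^{nZ_n}/N\big).$$

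By the Gärtner-Ellis theorem [10, Theorem 2.3.6], $Z_n$ satisfies the large deviation principle whose rate is the Legendre transform $\Lambda^*$. The expectation is therefore at least $N^{\zeta-o(1)}$, where

$$\zeta=\sup_z\big[\min(0,\ell z-1)-\ell\Lambda^*(z)\big]=\sup_z\min_{0\le u\le1}\big[u(\ell z-1)-\ell\Lambda^*(z)\big].$$

The last bracket is concave in $z$ and linear in $u$. The minimax theorem gives $\zeta=\min_{0\le u\le1}(\ell\Lambda(u)-u)=-\psi$. Thus $\mathcal D_n(q,1)\ge N^{2\alpha-1-\psi-o(1)}\to\infty$, and $d_n(q)\to1$. ■

## Appendix

We use the following consequence of the multivariate Mecke formula [17, Chapters 4 and 12]. Let $S$ have law $\mathrm{Poi}(\mu)$, and let $F_k$, $k\ge0$, be symmetric functions. Put

$$U_F(S)=\sum_{k\ge0}\frac{S^{(k)}(F_k)}{k!},\qquad\tilde F_j(y)=\sum_{i\ge0}\frac1{i!}\int F_{j+i}(y,z)\,\mu^{\otimes i}(dz).$$

If $F\ge0$, or if $U_{|F|}(S)$ is square integrable, then

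$$\mathbb E\,U_F(S)=\tilde F_0,\qquad\mathbb E\,U_F(S)^2=\sum_{j\ge0}\frac{\mu^{\otimes j}(\tilde F_j^2)}{j!}. \tag{18}$$

The second identity is obtained by sorting pairs of subconfigurations according to the size $j$ of their intersection.

### A.1 Proof of Lemma 2.2

Fix $p\le l$. Put $a_i=\eta_i^N(f_i)/\eta_i^N(h_{i,p})$ for $0\le i\le p$, and $a_{-1}=0$. Then $a_p=\eta_p^N(f_p)$ and $a_{i-1}=\phi_i(f_i)/\phi_i(h_{i,p})$. Moreover,

$$a_i-a_{i-1}=\eta_i^N(f_i-a_{i-1}h_{i,p})/\eta_i^N(h_{i,p}).$$

The function in the numerator is centered under $\phi_i$ and bounded by $2r\|f_i\|$. The denominator is at least $1/r$. Conditional independence of the particles gives

$$\|\eta_p^N(f_p)\|_2\le\frac{2r^2}{\sqrt N}\sum_{i\le p}\|f_i\|.$$

Summing over $p\le l$ proves the first assertion. The second follows from $\delta_{l+1}=\eta_l^N(f_l)$. ■

### A.2 Proof of Lemma 3.1

The relative entropy is the supremum, over finite measurable partitions of $E$, of the relative entropies of the count vectors. Passing to a partition preserves the hypotheses and, by Jensen's inequality, does not increase the right-hand side. So we may assume that $E$ is finite and that $\lambda(y)>0$ for all $y$.

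In this proof, $\Pi^s$ denotes the $s$-thinning of $\Pi$. Let $P_s$ be its law, let $L_s$ be its density with respect to $\mathrm{Poi}(s\lambda)$, and put $H(s)=P_s(\log L_s)$. Define the score

$$\rho_s(x,y)=\frac{L_s(x+\delta_y)}{L_s(x)}=\frac{(x(y)+1)P_s(x+\delta_y)}{s\lambda(y)P_s(x)}.$$

It has mean one under $P_s$. The thinned laws satisfy

$$s\,\partial_sP_s(x)=\sum_y\big[x(y)P_s(x)-(x(y)+1)P_s(x+\delta_y)\big].$$

Differentiate $H$, use $\mathbb E|\Pi^s|=s|\lambda|$, and sum by parts. Since $\log\rho\le\rho-1$, we obtain

$$H'(s)=\sum_y\lambda(y)\,\mathbb E\big[(\rho_s\log\rho_s)(\Pi^s,y)\big]\le\sum_y\lambda(y)\,\mathrm{Var}\,\rho_s(\Pi^s,y). \tag{19}$$

To justify these operations, note that $P_s(x)\le\mathbb P(|\Pi|\ge|x|)\le C2^{-|x|}$. Also, uniformly in $s\in(0,1]$,

$$e^{-|\lambda|-\theta|x|}\le L_s(x)\le C^{1+|x|}\,|x|!.$$

The lower bound comes from realizations with only singleton clusters. The upper bound comes from $P_s(x)\le s^{|x|}\,\mathbb E|\Pi|^{|x|}/\prod_yx(y)!$. These estimates justify termwise differentiation, and give $H(0+)=0$ by dominated convergence.

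The process $\Pi^s$ is itself a cluster process. Let $\nu^s$ be its cluster intensity, and let $S$ be the sum of its singleton clusters. Then $S$ has law $\mathrm{Poi}(\mu)$ with $\mu=\nu^s_1\ge se^{-\theta}\lambda$, and it is independent of the other clusters.

Fix $y\in E$ and $f\ge0$. Apply the Mecke formula first to the process of clusters, and then in the reverse direction to $S$:

$$\begin{aligned}
s\lambda(y)\,\mathbb E[\rho_s(\Pi^s,y)f(\Pi^s)]&=\mathbb E[\Pi^s(y)f(\Pi^s-\delta_y)]\\
&=\sum_{j\ge0}\frac1{j!}\sum_{z\in E^j}\nu^s_{j+1}(y,z)\,\mathbb Ef(\Pi^s+\delta_{z^1}+\dots+\delta_{z^j})\\
&=\mathbb E\Big[f(\Pi^s)\sum_{j\ge0}\frac1{j!}\sum_{z\in E^j}\frac{\nu^s_{j+1}(y,z)}{\mu^{\otimes j}(z)}\,S^{(j)}(z)\Big].
\end{aligned}$$

This shows that

$$\rho_s(\Pi^s,y)=\mathbb E[U_F(S)\mid\Pi^s],\qquad\text{where}\quad F_j(z)=\frac{\nu^s_{j+1}(y,z)}{s\lambda(y)\mu^{\otimes j}(z)}.$$

Summing over the size of a cluster gives $\sum_i\nu^s_{k+i}(\cdot\times E^i)/i!=s^k\kappa_k$. Hence

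$$\tilde F_j(z)=s^j\,w_{j+1}(y,z)\,\lambda^{\otimes j}(z)/\mu^{\otimes j}(z).$$

By Jensen's inequality and (18),

$$\mathrm{Var}\,\rho_s(\Pi^s,y)\le\sum_{j\ge1}\frac{(se^\theta)^j}{j!}\sum_{z\in E^j}w_{j+1}(y,z)^2\lambda^{\otimes j}(z).$$

Insert this into (19) and integrate over $s\in(0,1)$. ■

### A.3 Proof of Lemma 3.2

Call $y\in E^k$, $k\ge2$, *admissible* if $w_{|B|}(y_B)\le1$ for every proper subset $B$ of indices with $|B|\ge2$. Put

$$f_k=\min(1,w_k)\,1_{\{\text{admissible}\}},\qquad D_k=\kappa_k(f_k)/k!,\qquad D=\sum_{k\ge2}e^{-7\theta k}D_k.$$

A tuple that is not admissible contains a minimal subtuple with $w>1$. That subtuple is admissible, and $f=1$ on it. So for every $y$,

$$\min(1,w_k(y))\le\sum_{|B|\ge2}f_{|B|}(y_B).$$

Integrating and using (14), we obtain $\mathcal D_\Pi(e^{-9\theta},1)\le D$. It therefore suffices to prove that $1-d_\Pi\le20/D$.

Define $F_0=0$ and $F_k=e^{-6\theta k}f_k$ for $k\ge2$. With $\mu=\lambda$ in (18), choose the bounded function $F_1$ so that $\tilde F_1=0$. Our test statistic is $U_F$.

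Let $y\in E^j$ with $j\ge2$. If some proper extension of $y$ is admissible, then $f_j(y)=w_j(y)$. Otherwise $\tilde F_j(y)=F_j(y)$. In both cases, (14) and $f_k\le w_k$ imply

$$0\le\tilde F_j\le e^{-4\theta j}f_j\qquad\lambda^{\otimes j}\text{-a.e.}$$

Also $\lambda^{\otimes j}(f_j^2)\le j!D_j$. So under $\mathrm{Poi}(\lambda)$, the statistic has mean $\tilde F_0$ and variance at most $D$.

For the cluster process we use positivity, which gives $U_F(\Pi)\ge T_1+T_2$. Here $T_1$ is the sum of $F$ over the subconfigurations that meet each cluster at most once, and $T_2$ is the sum of $F$ over the whole clusters of size at least two.

The variable $T_1$ is a statistic of the form (18) for the Poisson process of clusters, with kernels $(\chi_1\otimes\dots\otimes\chi_k)(F_k)$. The integrability condition holds because $\prod_\chi(1+|\chi|)$ is square integrable. The corresponding integrated kernels are $(\chi_1\otimes\dots\otimes\chi_j)(\tilde F_j)$. In particular, $\mathbb ET_1=\tilde F_0$.

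By $(H_\theta)$, $\int|\chi|\,\chi\,\nu(d\chi)\le(1+\theta)\lambda$. The Cauchy-Schwarz inequality then gives

$$\mathrm{Var}\,T_1\le\sum_{j\ge2}\frac{(1+\theta)^j}{j!}\lambda^{\otimes j}(\tilde F_j^2)\le D.$$

The variable $T_2$ is a Poisson sum with terms in $[0,1]$, so its variance is at most its mean. By $(H_\theta)$, this mean is

$$v=\sum_{k\ge2}\nu_k(F_k)/k!\ \ge\ D.$$

Thus $T_1+T_2$ has mean $\tilde F_0+v$ and variance at most $4v$. By Chebyshev's inequality, the event $\{U_F>\tilde F_0+v/2\}$ has probability at most $4/v$ under $\mathrm{Poi}(\lambda)$, and at least $1-16/v$ under the law of $\Pi$. Hence $1-d_\Pi\le20/v\le20/D$. ■
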